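# A one-element exchange proof for polymatroids and 0–1 mean-risk minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Atamtürk and Narayanan showed that bounds and extended polymatroid inequalities describe the convex lower envelope of the 0–1 mean-risk function with independent returns. We give a short proof that moves one element between two sets lying on a facet. Besides concavity, it needs only the description of a polyhedron by its facets. It applies to any function of binary variables that is the sum of a linear function and a concave function of a nonnegative linear form.

*Keywords:* Mean-risk minimization; Convex lower envelope; Extended polymatroids; Exchange argument

## 1. Introduction

A risk-averse investor choosing among indivisible projects weighs the expected loss of a selection against its standard deviation. When the losses are independent, this leads to the objective

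$$g(x)=ax+\Omega\sqrt{cx+\sigma^2},\qquad x\in\{0,1\}^n, \tag{1}$$

where $\Omega,\sigma\ge 0$ and $c\ge \mathbf 0$. The strongest convex relaxation of this objective is its convex lower envelope. The main theorem of Atamtürk and Narayanan [1, Theorem 1] states that the envelope is given by the bounds on $x$ and the extended polymatroid inequalities. The purpose of this note is to simplify the proof of that theorem.

Several proofs are known. The original one sorts the variables by cost-to-variance ratio and, following Shen et al. [10], shows that the optimal solutions for a linear objective are nested. It then establishes that $g$ is submodular and applies Edmonds' characterization [5] of the extreme points of an extended polymatroid.

The shortest self-contained proof that we know of goes through the work of Edmonds [5] and Lovász [8]; see Bach [3] for an exposition. After checking submodularity, one sorts the coordinates of a point $x$, builds the greedy vector, and proves that it satisfies all constraints of the extended polymatroid. One then writes $x$ as a convex combination along a chain of sets and matches the two resulting values. Alternatively, one can uncross a convex combination into a chain with the help of a potential function, as in Dughmi [4].

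The work closest to ours is a later paper of Atamtürk and Narayanan [2]. They reduce the theorem, for any submodular function, to the claim that every nontrivial facet passes through the point corresponding to the empty set. We use the same reduction. Their proof of the claim [2, Proposition 4] introduces an auxiliary submodular function, converts the facet into an extreme point by polarity, and again invokes Edmonds' theorem.

Our contribution is to derive this claim for (1) from a single use of concavity, displayed in (7) below. No variables are sorted, no inequality or convex combination is constructed, and no result on submodular functions is used. Two of the ingredients are borrowed. Obtaining a useful point on a facet from the fact that the facet lies in only one hyperplane is a standard device, used for instance in Lovász's proof [7] of the matching polytope theorem. Comparing an insertion with a deletion by concavity appears in [1,10], for two elements and one set. Here the comparison involves one element and two sets, so that the linear coefficients cancel and no ordering is required.

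Section 2 fixes the notation and records what holds for an arbitrary set function. Section 3 completes the proof. Section 4, which is not needed for the theorem, treats general submodular functions and recovers the coefficients of the facets. Section 5 contains closing remarks.

## 2. Preliminaries

Let $N=\{1,\dots,n\}$ with $n\ge1$. We identify $S\subseteq N$ with its indicator vector $\chi_S$ and write $v(S)=\sum_{i\in S}v_i$ for $v\in\mathbb R^n$. For any $f:2^N\to\mathbb R$, put

$$\mathcal Q_f=\operatorname{conv}\{(x,z)\in\{0,1\}^n\times\mathbb R: f(x)\le z\},$$

$$EP_f=\{\pi\in\mathbb R^n:\pi(S)\le f(S)\text{ for all }S\subseteq N\}.$$

By the definition of $\mathcal Q_f$, an inequality

$$\pi x+\pi_0\le z \tag{2}$$

is valid for it exactly when

$$\pi(S)+\pi_0\le f(S)\quad\text{for all }S\subseteq N. \tag{3}$$

We call $S$ *tight* if it satisfies (3) with equality. The empty set is tight when $\pi_0=f(\emptyset)$. Thus the valid inequalities (2) for which $\emptyset$ is tight are precisely the *extended polymatroid inequalities*

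$$\pi x\le z-f(\emptyset),\qquad \pi\in EP_{f-f(\emptyset)}. \tag{4}$$

We quote two textbook facts [9, Chapters 7 and 8]. The sum of a polytope and a ray is a polyhedron. A full-dimensional polyhedron in $\mathbb R^{n+1}$ is the solution set of the inequalities defining its facets, that is, its faces of dimension $n$. We call a facet of $\mathcal Q_f$ a *lower facet* if it is defined by an inequality of the form (2).

**Proposition 1.** *For any set function $f$, the set $\mathcal Q_f$ is described by $\mathbf 0\le x\le\mathbf 1$ and the inequalities of its lower facets. For each lower facet and each $i\in N$, some tight set omits $i$.*

**Proof.** The set $\mathcal Q_f$ is the sum of the polytope $\operatorname{conv}\{(\chi_S,f(S)):S\subseteq N\}$ and the ray with direction $(\mathbf 0,1)$, and it projects onto $[0,1]^n$. So it is a full-dimensional polyhedron, and every valid inequality $\pi x+\pi_0\le\beta z$ has $\beta\ge0$. If $\beta=0$, the inequality follows from the bounds. If $\beta>0$, it scales to the form (2).

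A lower facet is the convex hull of the points $(\chi_S,f(S))$ with $S$ tight. If all tight sets contained $i$, the facet would lie in the two distinct hyperplanes $x_i=1$ and $\pi x+\pi_0=z$, and its dimension would be less than $n$. □

## 3. 0–1 optimization

Now let

$$g(x)=ax+h(cx), \tag{5}$$

where $a\in\mathbb R^n$, $c\ge\mathbf 0$, and $h:\mathbb R_+\to\mathbb R$ is concave. We use only the fact that a concave function has nonincreasing increments:

$$h(u+d)-h(u)\ \ge\ h(v+d)-h(v)\qquad\text{for }0\le u\le v,\ d\ge0. \tag{6}$$

(Write $u+d$ and $v$ as convex combinations of $u$ and $v+d$, and add the two concavity inequalities.)

**Theorem 1.** *For $g$ as in (5), the set $\mathcal Q_g$ consists of the points $(x,z)$ satisfying $\mathbf 0\le x\le\mathbf 1$ and*

$$\pi x\le z-g(\emptyset)\quad\text{for all }\pi\in EP_{g-g(\emptyset)}.$$

**Proof.** By (4) and Proposition 1, it is enough to show that $\emptyset$ is tight for every lower facet $\pi x+\pi_0\le z$.

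Among the tight sets with the least value of $c(S)$, let $S$ have the fewest elements. Suppose that there is an $i\in S$. By Proposition 1, some tight set $T$ omits $i$. By the choice of $S$, the set $S\setminus i$ is not tight, and $c(S\setminus i)\le c(T)$. Moving $i$ from $S$ to $T$ gives

$$\pi_i\ >\ g(S)-g(S\setminus i)\ \ge\ g(T\cup i)-g(T)\ \ge\ \pi_i. \tag{7}$$

The first inequality holds because $S$ is tight and $S\setminus i$ satisfies (3) strictly. The second is (6) with $u=c(S\setminus i)$, $v=c(T)$ and $d=c_i$, after adding $a_i$ to both sides. The third holds because $T$ is tight and $T\cup i$ satisfies (3). Since (7) is impossible, $S=\emptyset$. □

**Remark 1.** The choice $h(t)=\Omega\sqrt{t+\sigma^2}$ gives the mean-risk function (1), with $g(\emptyset)=\Omega\sigma$. Under the normalization $\Omega=1$ of [1], this is exactly Theorem 1 of that paper. The extension to strictly concave functions stated in [1, Section 6] is also included. The proof needs neither strict concavity nor $c>\mathbf 0$.

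**Remark 2.** Everything in Section 2 holds for all set functions, whereas the conclusion of Theorem 1 does not. For $f(x)=x_1x_2$ we have $EP_f=\{\pi:\pi\le\mathbf 0\}$, so the point $x=(1,1)$, $z=0$ satisfies the bounds and (4) but lies outside $\mathcal Q_f$. The structure of $g$ enters only through the exchange leading to (7).

## 4. Submodular functions

The same viewpoint gives two further known results [2,5,8]. Recall that $f$ is *submodular* if

$$f(S\cap T)+f(S\cup T)\le f(S)+f(T)\quad\text{for all }S,T\subseteq N.$$

The function (5) is submodular, by (6) with $u=c(S\cap T)$, $v=c(T)$ and $d=c(S\setminus T)$. For a general submodular function, we move all of $S\setminus T$ from $S$ to $T$. This is the classical argument that the minimizers of a submodular function form a lattice [6].

**Proposition 2.** *If $f$ is submodular, then $\emptyset$ is tight for every lower facet. Hence $\mathcal Q_f$ is described by $\mathbf 0\le x\le\mathbf 1$ and (4).*

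**Proof.** Fix a lower facet (2). The slack $s(S)=f(S)-\pi(S)-\pi_0$ is nonnegative and submodular. For tight sets $S$ and $T$,

$$s(S\cap T)+s(S\cup T)\le s(S)+s(T)=0,$$

so $S\cap T$ and $S\cup T$ are tight. Therefore the intersection of all tight sets is tight, and by Proposition 1 it is empty. □

The proof in [1] uses only the *extremal* inequalities (4), whose coefficients are given by Edmonds' formula. We can recover this refinement as well. For a permutation $(1),\dots,(n)$ of $N$, let $S_0=\emptyset$ and $S_j=\{(1),\dots,(j)\}$, and consider

$$f(\emptyset)+\sum_{j=1}^n\bigl(f(S_j)-f(S_{j-1})\bigr)x_{(j)}\le z. \tag{8}$$

**Proposition 3.** *If $f$ is submodular, the lower facets of $\mathcal Q_f$ are defined exactly by the inequalities (8). Their coefficient vectors are extreme points of $EP_{f-f(\emptyset)}$.*

**Proof.** Suppose that a lower facet (2) contains a point $(\bar x,\bar z)$ with

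$$1>\bar x_{(1)}>\dots>\bar x_{(n)}>0. \tag{9}$$

The vector $\bar x$ is a convex combination of indicator vectors of tight sets. So for $k<l$, some tight set $T_{kl}$ contains $(k)$ and omits $(l)$. Tight sets are closed under union and intersection, and therefore

$$S_j=\bigcup_{k\le j}\ \bigcap_{l>j}T_{kl}$$

is tight for $0<j<n$. The set $S_0$ is tight by Proposition 2. The set $S_n=N$ is tight because $\bar x>\mathbf 0$ makes it the union of all tight sets. Subtracting consecutive equations $\pi(S_j)+\pi_0=f(S_j)$ shows that (2) is (8). Moreover, $\pi$ satisfies with equality the $n$ linearly independent constraints of $EP_{f-f(\emptyset)}$ given by $S_1,\dots,S_n$, so it is an extreme point.

Every lower facet projects onto an $n$-dimensional convex subset of the cube, so it contains a point satisfying (9) for some permutation. Conversely, given a permutation, choose $\bar x$ satisfying (9). By Proposition 1, the lowest point of $\mathcal Q_f$ above $\bar x$ lies on a lower facet, whose inequality must then be (8). □

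## 5. Final remarks

The description of the mean-risk envelope amounts to the statement that all lower facets share the point $(\mathbf 0,g(\emptyset))$. The earlier proofs discussed above reach this description by first identifying a chain of sets or a greedy vector. The exchange (7) shows that neither has to be found.

The proof of Theorem 1 is not constructive. Like the proofs in [1,2], it uses the description of a polyhedron by its facets. The greedy proof avoids that fact and also produces a most violated inequality. When a separation algorithm is wanted, Edmonds' algorithm [5] remains the appropriate tool.

## References

[1] A. Atamtürk, V. Narayanan, Polymatroids and mean-risk minimization in discrete optimization, Operations Research Letters 36 (2008) 618–622.

[2] A. Atamtürk, V. Narayanan, Submodular function minimization and polarity, Mathematical Programming 196 (2022) 57–67. Numbering as in arXiv:1912.13238.

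[3] F. Bach, Learning with submodular functions: A convex optimization perspective, arXiv:1111.6453.

[4] S. Dughmi, Submodular functions: Extensions, distributions, and algorithms. A survey, arXiv:0912.0322.

[5] J. Edmonds, Submodular functions, matroids, and certain polyhedra, in: R. Guy et al. (Eds.), Combinatorial Structures and Their Applications, Gordon and Breach, New York, 1970, pp. 69–87.

[6] S. Fujishige, Submodular Functions and Optimization, 2nd ed., Annals of Discrete Mathematics, vol. 58, Elsevier, 2005.

[7] L. Lovász, Graph theory and integer programming, Annals of Discrete Mathematics 4 (1979) 141–158.

[8] L. Lovász, Submodular functions and convexity, in: A. Bachem, M. Grötschel, B. Korte (Eds.), Mathematical Programming: The State of the Art, Springer, Berlin, 1983, pp. 235–257.

[9] A. Schrijver, Theory of Linear and Integer Programming, Wiley, Chichester, 1986.

[10] Z.-J.M. Shen, C. Coullard, M.S. Daskin, A joint location-inventory model, Transportation Science 37 (2003) 40–55.
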